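# Complexity-Guided Sampling from a Difference of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a neural surrogate of a program requires dividing a sample budget among the program's paths. Renda, Ding, and Carbin determine the division that minimizes predicted error, using the Karush–Kuhn–Tucker (KKT) conditions.

We prove their theorem by subtracting the errors of two allocations, rationalizing the difference, and comparing denominators. The proof uses no derivatives, multipliers, convexity theorems, or named inequalities. It holds for all path frequencies, complexities, and failure probabilities, and also shows that the optimum is unique.

## 1 Introduction

A *surrogate* is a learned model that stands in for a program. For example, Esmaeilzadeh et al. [2012] accelerate numerical programs by running neural networks in their place. Because some paths of a program are more frequent or harder to learn than others, a surrogate's accuracy depends on how its training data is divided among them.

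### 1.1 Sample Allocation

Renda et al. [2023] model the error contributed by path $i$ as $p_i/\sqrt{n_i}$. Here $n_i$ is the number of samples the path receives, and $p_i$ combines its frequency and complexity. Their main theorem (Theorem 2, Section 3.2.4) says that the total error is smallest when $n_i$ is proportional to $p_i^{2/3}$.

Their proof verifies the KKT conditions and appeals to convexity. Hölder's inequality gives a shorter derivation, but the instance it needs is the theorem itself in other variables.

### 1.2 Our Approach: Comparing Denominators

Changing a path's budget from $a$ samples to $b$ samples changes its error by

$$
\frac{p}{\sqrt b}-\frac{p}{\sqrt a}=(a-b)\cdot\frac{p}{a\sqrt b+b\sqrt a}.
$$

We call the last factor the *rate* of the change: it is the error added per sample removed, or saved per sample added. Its denominator grows with $b$. So removals have rate above $p/(2a\sqrt a)$, and additions have rate below it.

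The two-thirds rule makes this threshold the same for every path. Any reallocation therefore loses more than it saves.

*Contributions.* This note gives:

- A self-contained proof of the allocation theorem, including uniqueness and paths of probability zero.
- A comparison that identifies the step it removes from each known route to the theorem.

## 2 Example

*Program under study.* Take two paths with weights $p_1=1$ and $p_2=8$, and a budget of $125$ samples.

*Complexity-guided sampling.* The two-thirds rule gives the allocation $(25,100)$, with error $1/5+8/10=1$. Both paths have threshold $1/250$.

*Results.* Moving samples in either direction increases the error:

| New allocation | Samples moved | Rate of removal | Rate of addition | New error |
|---|---|---|---|---|
| $(4,121)$ | $21$ | $1/70$ | $1/288.75$ | $27/22$ |
| $(100,25)$ | $75$ | $1/93.75$ | $1/750$ | $17/10$ |

In each row, the threshold $1/250$ separates the two rates.

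## 3 Complexity-Guided Sampling

We first recall the optimization problem of Renda et al., then state its solution.

### 3.1 The Stratified Surrogate Sample Allocation Problem

A *stratified function* has components $f_1,\dots,f_c$ on *strata* $s_1,\dots,s_c$ that partition its input space. Stratum $s_i$ has probability $D(s_i)$ under the input distribution, complexity $\zeta(f_i)\in[0,\infty)$, and failure probability $\delta_i\in(0,1)$. Define its weight as

$$
p_i\triangleq D(s_i)\sqrt{\zeta(f_i)+\log(\delta_i^{-1})}.
$$

At least one weight is positive, since the probabilities sum to one.

Given a budget $n>0$, an *allocation* is a vector $\vec n=(n_1,\dots,n_c)$ of nonnegative reals with $\sum_i n_i\le n$. The problem is to minimize the expected *predicted error*

$$
E(\vec n)\triangleq\sum_{i=1}^c D(s_i)\sqrt{\frac{\zeta(f_i)+\log(\delta_i^{-1})}{n_i}}=\sum_{i=1}^c\frac{p_i}{\sqrt{n_i}}. \tag{1}
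$$

This is Equation (8) of Renda et al. A term with $p_i=0$ counts as zero, and a term with $p_i>0$ and $n_i=0$ counts as $+\infty$.

### 3.2 The Optimal Allocation

**Theorem 1** (Renda et al. [2023, Theorem 2], with uniqueness). *The unique allocation minimizing (1) is $\vec m$, where*

$$
m_i=n\,\frac{\left(D(s_i)\sqrt{\zeta(f_i)+\log(\delta_i^{-1})}\right)^{2/3}}{\sum_{j=1}^c\left(D(s_j)\sqrt{\zeta(f_j)+\log(\delta_j^{-1})}\right)^{2/3}}.
$$

Substitution gives the minimum value $S^{3/2}/\sqrt n$, where $S\triangleq\sum_j p_j^{2/3}$. The proof, in Appendix A, uses only two properties of this formula: the $m_i$ sum to $n$, and $m_i\sqrt{m_i}$ is proportional to $p_i$.

## 4 Evaluation

We compare our proof with three baselines by what each must establish to be self-contained. For this comparison, take all $p_i$ and $n_i$ positive.

*KKT conditions.* Renda et al. [2023, Appendix A] form a Lagrangian with $c+1$ multipliers and differentiate it. They supply the multipliers' values and check stationarity, primal feasibility, dual feasibility, and complementary slackness. Global optimality then rests on convexity and the KKT sufficiency theorem. Our proof replaces these steps with a direct comparison of two objective values.

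*Hölder's inequality.* The shortest derivation by citation is

$$
S=\sum_i\left(\frac{p_i}{\sqrt{n_i}}\right)^{2/3}n_i^{1/3}\le E(\vec n)^{2/3}\,n^{1/3}.
$$

The citation contains the whole problem. Given positive $u_i$ and $v_i$, put $p_i=(u_iv_i)^{3/2}$, $n_i=v_i^3$, and $n=\sum_i n_i$. The bound $E(\vec n)\ge S^{3/2}/\sqrt n$ becomes

$$
\sum_i u_iv_i\le\Big(\sum_i u_i^{3/2}\Big)^{2/3}\Big(\sum_i v_i^3\Big)^{1/3},
$$

which is the inequality being cited. Its usual proof normalizes both vectors and applies the weighted AM–GM inequality, which leads to the next baseline.

*AM–GM and tangent lines.* The simplest existing route we know first proves the lemma

$$
\frac2t+t^2\ge3\qquad(t>0). \tag{2}
$$

It then substitutes $t=\sqrt{n_i/m_i}$, multiplies by $m_i$, and sums over $i$. The lemma needs an argument of its own. One can use three-variable AM–GM, Bernoulli's inequality, a tangent line to a convex function, or the factorization $t^3-3t+2=(t-1)^2(t+2)$.

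Our proof reaches a termwise bound equivalent to (2), but needs neither a separate lemma nor a change of variables. After rationalizing, the two sides are fractions with the same numerator, and they are ordered because the square root is increasing. The strictness of that same comparison gives uniqueness.

## 5 Related Work

*Optimal stratified sampling.* Neyman [1934] solves the analogous problem for errors proportional to $1/n_i$. The closest result preceding Renda et al. is that of Rolf et al. [2021, Proposition 2], who give the optimal proportions for group risks with a common power-law exponent. Their formula at exponent $1/2$ is that of Theorem 1. Medvedev et al. [2025] give asymptotic proportions when the exponents differ. These works cover other error models, whereas our contribution is only the simplified proof for exponent $1/2$.

*Classical inequalities.* The lower bound in Theorem 1 is also the case $r=1/2$ of the inequality of Radon [1913]: for positive $a_i$, $b_i$, and $r$,

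$$
\sum_i \frac{a_i^{r+1}}{b_i^r}\ge\frac{(\sum_i a_i)^{r+1}}{(\sum_i b_i)^r}.
$$

Raţiu and Minculete [2015] derive this from Jensen's inequality. Li et al. [2015] collect its equivalences with the Bernoulli, weighted AM–GM, and Hölder inequalities. Our proof assumes none of these results.

*Marginal analysis.* Equalizing marginal returns is a classical principle of resource allocation, surveyed by Patriksson [2008]. Everett [1963] certifies optimality by comparing gains with a common price for the resource, and our threshold plays the role of that price. Comparing chord slopes is likewise the standard way to obtain a supporting line. We use both ideas. What shortens the proof here is that rationalization makes the order of the chord slopes visible by inspection.

## 6 Assumptions and Limitations

*Scope.* Theorem 1 treats the complexities as given numbers and concerns predicted error. We neither use nor reprove the two other theorems of Renda et al., which concern neural network learnability and the soundness of their program analysis.

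*Fractional budgets.* As in the original theorem, the optimal sample counts may be fractional. Note A.1 treats integer counts by the same argument.

*Size of the simplification.* The saving over the KKT proof is substantial. The saving over the AM–GM route is one short lemma, and it relies on the exponent being $1/2$.

## 7 Conclusion

The two-thirds rule gives every stratum the same threshold between the cost of losing samples and the benefit of gaining them. A difference of squares exhibits this threshold, and summing over strata proves optimality.

## Appendix A. Complexity-Guided Sampling

**Theorem 1** (restated). *The unique allocation minimizing $E(\vec n)=\sum_i p_i/\sqrt{n_i}$ is given by $m_i=n\,p_i^{2/3}/S$, where $S=\sum_jp_j^{2/3}$.*

*Proof.* All sums run over the indices with $p_i>0$. By definition, $\sum_i m_i=n$ and $p_i=\lambda m_i\sqrt{m_i}$, where $\lambda=(S/n)^{3/2}>0$.

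Let $\vec n$ be any allocation. We may assume $n_i>0$ whenever $p_i>0$, since otherwise $E(\vec n)=\infty$. Then

$$
E(\vec n)-E(\vec m)
=\sum_i\frac{p_i\,(m_i-n_i)}{m_i\sqrt{n_i}+n_i\sqrt{m_i}}
\;\ge\;\sum_i\frac{p_i\,(m_i-n_i)}{m_i\sqrt{m_i}+m_i\sqrt{m_i}}
=\frac{\lambda}{2}\Big(n-\sum_i n_i\Big)\ge0. \tag{3}
$$

The first equality multiplies the numerator and denominator of $(\sqrt{m_i}-\sqrt{n_i})/\sqrt{m_in_i}$ by $\sqrt{m_i}+\sqrt{n_i}$.

The first inequality replaces $n_i$ by $m_i$ in each denominator. If $n_i<m_i$, this enlarges the denominator of a positive fraction. If $n_i>m_i$, it shrinks the denominator of a negative fraction. In both cases the fraction strictly decreases, and if $n_i=m_i$ it stays zero.

Thus $\vec m$ is optimal. Equality requires $n_i=m_i$ whenever $p_i>0$. These entries exhaust the budget, so all other entries are zero and $\vec n=\vec m$. ∎

The following note is not needed for Theorem 1. Its greedy rule is classical [Fox 1966], and Wright [2014] treats the analogue for Neyman allocation.

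**Note A.1** (integer budgets). *Suppose that every $p_i$ is positive and that $n\ge c$ is an integer. Write $d(a,b)=a\sqrt b+b\sqrt a$. Start with $k_i=1$ for all $i$, and give each of the remaining $n-c$ samples in turn to a stratum of largest current priority $p_i/d(k_i,k_i+1)$. The resulting $\vec k$ minimizes $E$ over integer allocations.*

*Proof.* The function $d$ is symmetric and increases in each argument. Let $\theta>0$ be the largest priority at termination. Priorities never increase, so every assigned sample had priority at least $\theta$. Hence

$$
\frac{p_i}{d(k_i,k_i+1)}\le\theta\quad\text{for all } i,
\qquad
\frac{p_i}{d(k_i,k_i-1)}\ge\theta\quad\text{if }k_i\ge2.
$$

Let $\vec n$ be an integer allocation of finite error, so that every $n_i\ge1$. The rate $p_i/d(k_i,n_i)$ is at most $\theta$ when $n_i>k_i$, and at least $\theta$ when $n_i<k_i$. As in (3),

$$
E(\vec n)-E(\vec k)=\sum_i\frac{p_i\,(k_i-n_i)}{d(k_i,n_i)}\ge\theta\sum_i(k_i-n_i)\ge0. \qquad\blacksquare
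$$
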